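# Optimal QPSK Detection in Large MIMO at Every SNR: Polynomial Time up to Full Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large MIMO approximate message passing (LAMA) matches the error rate of the individually optimal (IO) detector when the signal-to-noise ratio (SNR) is fixed and the system grows. At a fixed size and growing SNR, it shows an error floor. Lattice reduction avoids the floor, but its guarantee concerns only the slope of the error curve. In this paper, we show that the entire IO error curve is attainable in polynomial time. We consider QPSK, i.i.d. Rayleigh fading, $M$ receivers, and $N\le M$ transmitters, which includes square systems. For every $\epsilon>0$ and all sufficiently large $M$, our detector's symbol error rate is at most $1+\epsilon$ times that of the IO detector, simultaneously for all SNRs. Its running time in real arithmetic is polynomial in $M$ and $\log(2+\mathrm{SNR})$. The main ingredient is a list detector that still works in the exponentially rare channel states in which about $\sqrt M$ directions are lost in the noise. For any fixed ratio $N/M>1$, we show that the same guarantee would solve a noisy planted-vector problem for which no efficient algorithm is known.

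## I. Introduction

A receiver observes $y=Hs+w$, knows $H\in\mathbb C^{M\times N}$, and must decide on the entries of $s\in\mathcal O^N$, where $\mathcal O=\{\pm1\pm i\}$. The symbol error rate (SER) is minimized by the individually optimal rule

$$
s_\ell^{\rm IO}=\arg\max_{a\in\mathcal O}\ \mathbb P(s_\ell=a\mid y,H).
$$

Jeon, Ghods, Maleki, and Studer [1] asked when this error rate can be reached at low complexity. They gave conditions under which LAMA reaches it in the large-system limit at a fixed noise level. They also reported that LAMA has an error floor in finite square systems, where linear detection can eventually outperform it.

We ask whether an efficient detector can be optimal *uniformly* in the SNR. The optimal SER is roughly $(1+1/(MN_0))^{-M}$ at high SNR, where $N_0$ is the noise variance. Hence, no event of probability $e^{-CM}$ may be ignored, however large $C$ is. In a square system, such events include channels that almost annihilate the transmitted vector. Detection then amounts to finding a binary vector hidden in a subspace of dimension of order $\sqrt M$. We show that this can be done efficiently and with the required reliability.

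### A. Application Examples

*1) Fully loaded multi-user MIMO:* In large systems with as many QPSK users as antennas, full receive diversity and a vanishing gap to the IO error curve are compatible with polynomial complexity.

*2) Discrete solutions of linear equations:* Theorem 2 list-decodes a random square system under arbitrary errors of bounded norm, which may depend on the matrix.

### B. Relevant Prior Results

Optimal detection is NP-hard in the worst case [2]. Results for random channels mostly concern one of two limits.

In the first limit, the dimension grows. The optimal performance at fixed SNR was predicted in [3] and established in [4], [5]. Tse and Verdú [6] showed that optimal detection has asymptotically no high-SNR loss relative to a single user. For real square systems, the box relaxation loses about 3 dB [7]. Recently, Papailiopoulos [8] proved that linear estimation followed by bit flipping recovers the whole block at the first-order maximum-likelihood SNR threshold $2\log N$, again for real square systems. That result gives a vanishing failure probability, but does not compare it with the optimal one.

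In the second limit, the SNR grows at fixed dimension. Lattice reduction attains full diversity [9], [10], as does the semidefinite relaxation for real channels [11]. These results determine only the exponent of the SNR. The fixed-complexity sphere decoder has a vanishing high-SNR gap [12], but costs $2^{\Theta(\sqrt N)}$ in square systems.

To our knowledge, no polynomial-time detector for square systems was known to stay within a constant factor of the IO error rate uniformly in dimension and SNR.

### C. Contributions

For QPSK and i.i.d. Rayleigh fading, we prove the following.

- For $N\le M$ and large $M$, a polynomial-time detector is within a factor $1+\epsilon$ of the IO error rate at all SNRs (Theorem 1).
- In an $n\times n$ system with noise of norm at most $\delta\le1$, a polynomial-time list detector fails with probability at most $e^{-Kn}\delta^{2n}$, for any fixed $K$ and large $n$ (Theorem 2).
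- Extending Theorem 1 to a fixed ratio $N/M>1$ would solve a noisy planted-vector problem (Proposition 1).

### D. Notation

We identify $\mathbb C^n$ with $\mathbb R^{2n}$, so that $\mathcal O^n=\{\pm1\}^{2n}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For a projector $P$, let $P^\perp=I-P$. The letters $c,C$ and the relation $\lesssim$ involve positive absolute constants unless stated otherwise. The dimension is always sufficiently large in terms of the fixed parameters.

### E. Paper Outline

Section II states the main result. Section III develops the list detector, and Section IV establishes optimality at every SNR. Section V treats overloaded systems. Section VI credits related techniques, and Section VII concludes. The proofs are in the appendices.

## II. System Model and Main Result

### A. System Model and Assumptions

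The entries of $H$ are i.i.d. $\mathcal{CN}(0,1/M)$, the vector $s$ is uniform on $\mathcal O^N$, and $w\sim\mathcal{CN}(0,N_0I)$. These are independent, and the receiver knows $H$ and $N_0$. Put $\rho=1/N_0$. All error rates are averaged over the channel, data, noise, and the detector's randomness.

We use the real-arithmetic model, with singular value decomposition and Gaussian sampling counted as polynomial-time operations. Convex programs need only be solved approximately.

### B. The Matched-Filter Bound

Let $h$ be a column of $H$ and $Q$ the Gaussian tail function. With all interference removed, the bit error rate is, by Craig's formula,

$$
q(\rho)=\mathbb E\,Q(\sqrt{2\rho}\,|h|)=\frac1\pi\int_0^{\pi/2}\Big(1+\frac{\rho}{M\sin^2\theta}\Big)^{-M}d\theta .
$$

Restricting to $\theta\ge\pi/2-M^{-1/2}$ and comparing integrands give, respectively,

$$
q(\rho)\ge \frac{c}{\sqrt M}\Big(1+\frac\rho M\Big)^{-M},\qquad
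\frac{q(j\rho)}{q(\rho)}\le\Big(\frac{M+\rho}{M+j\rho}\Big)^M\quad(j\ge1). \tag{1}
$$

Since $Q(t)^2\le Q(\sqrt2t)$ for $t\ge0$, revealing the other users' symbols yields

$$
\mathrm{SER}_{\rm IO}\ge 2q(\rho)-q(2\rho). \tag{2}
$$

### C. Main Result

**Theorem 1.** *For every $\epsilon>0$, there are an integer $M_0$ and a randomized detector, with running time polynomial in $M$ and $\log(2+\rho)$, such that*

$$
\mathrm{SER}\le(1+\epsilon)\,\mathrm{SER}_{\rm IO}
$$

*for all $M\ge M_0$, all $1\le N\le M$, and all $N_0>0$.*

The threshold $M_0$ does not depend on $N_0$. In particular, the detector has full diversity for every $M\ge M_0$.

## III. A List Detector for Square Systems

In this section, $M=N=n$ and $\bar\delta=\min\{\delta,1\}$.

**Theorem 2.** *Fix $K,D\ge1$. There is an algorithm that, given $H$, $y$, and $\delta\in(0,D]$, outputs a list $\mathcal L\subset\mathcal O^n$ in time polynomial in $n$ and $\log(2/\bar\delta)$. For large $n$, every $\delta\in(0,D]$, and every $s\in\mathcal O^n$,*

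$$
\mathbb P_H\big(\exists w:\ |w|\le\delta,\ s\notin\mathcal L(H,Hs+w,\delta)\big)\le e^{-Kn}\bar\delta^{\,2n}.
$$

### A. The Branching Algorithm

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most four, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le2$. It obeys the Cauchy–Schwarz inequality and every polynomial inequality whose two sides differ by a sum of squares. It is *on the cube* if it respects the identities $x_i^2=1$. Its restriction to any two coordinates is then a probability distribution.

Given a center $z\in\mathbb R^{2n}$ and a radius $R$, a pseudo-expectation on the cube is *feasible* if

$$
\tilde{\mathbb E}|y-Hx|^4\le2\delta^4,\qquad \tilde{\mathbb E}|x-z|^4\le2R^4,\qquad \tilde{\mathbb E}|x-z|^2\ge R^2/4 . \tag{3}
$$

Associate with it the positive semidefinite matrix

$$
\Lambda=\tilde{\mathbb E}\big[(1+|x-z|^2/R^2)(x-z)(x-z)^T\big].
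$$

**Algorithm 1.** Fix large integer constants $r,m_0$. Start at the node $z=0$, $R^2=2n$, and process each node as follows.

1. If $R^2\le m_0$, output all sign vectors within Hamming distance $m_0$ of $\operatorname{sign}(z)$.
2. Otherwise, set $R'^2=(1-1/(36r^2))R^2$ and create the child $(z,R')$. Minimize $\|\Lambda\|_F$ over (3). If a solution is found, also create the children $(z\pm Ru/(6r),R')$ for the $32r^2$ leading unit eigenvectors $u$ of $\Lambda$.

The tree has bounded degree and depth $O(\log n)$, so its size is polynomial.

**Definition 1.** A feasible pseudo-expectation is *spread* if $\|\Lambda\|\le R^2/r$. For fixed $s$, let $\mathcal B_R$ be the event that a spread feasible pseudo-expectation exists for some $z$ and some $y=Hs+w$ with $|w|\le\delta$.

**Lemma 1.** *If $\mathcal B_R$ occurs for none of the radii with $R^2>m_0$ used by Algorithm 1, then its list contains $s$ whenever $|w|\le\delta$.*

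### B. Two Bounds on Spread Solutions

Let $\lambda_1\le\dots\le\lambda_n$ be the singular values of $H$, and put

$$
\xi_j=n\lambda_j^2,\qquad k_0=\lfloor n/10\rfloor,\qquad m=R^2,\qquad \eta=m/(2n).
$$

For a small absolute constant $c_0$, fixed in Appendix F, we call $\lambda$ *regular* if

$$
\lambda_j>c_0\bar\delta^{1/2}j/n\quad(j\ge n^{0.54}),\qquad \lambda_j>c_0j/n\quad(j\ge k_0). \tag{4}
$$

The first bound is statistical. A biased binary variable has a nonzero third central moment, whereas spread combinations of random singular vectors have almost none.

**Lemma 2.** *Fix $K,D$, and let $r,m_0$ be sufficiently large. For $\delta\le D$, $m_0\le m\le2n$, and regular $\lambda$,*

$$
\mathbb P(\mathcal B_R\mid\lambda)\le\big(\max\{\eta,\bar\delta\}/e\big)^{Kn}.
$$

This bound stops improving once $\delta<\eta$. The second bound is algebraic and uses the equations $|s_i|^2=2$. Let $k$ be the largest $j$ with $\xi_j\le\max\{1,c_0^2j^2/n\}$, or zero if there is none. For $\delta\le1$, define

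$$
\pi(\xi)=\max\{1,\min\{\delta^{-2},\xi^{-1}\}\},\qquad \Pi=\prod_{j\le k}\pi(\xi_j)^{2j-1}.
$$

**Lemma 3.** *Let $r,m_0$ be sufficiently large. For $m_0\le m\le 2n$, $\delta\le\eta$, and regular $\lambda$,*

$$
\mathbb P(\mathcal B_R\mid\lambda)\le\Big[e^{C_1k^2+C_2n}(\delta/\eta)^{2n}\delta^{-4k}\,\Pi\Big]^2,
$$

*where $C_1$ does not depend on $c_0$.*

The exponent $2j-1$ in $\Pi$ matches the repulsion of the small singular values. Lemma 3 therefore supplies the correct power of $\delta$, up to a factor exponential in $n$. Taking the geometric mean with Lemma 2 removes that factor.

### C. Exponentially Small Noise

The factor $\delta^{-4k}$ is affordable as long as $\log(1/\delta)=O(\sqrt n)$. Lattice reduction succeeds from that point on.

**Lemma 4.** *For $\delta\le e^{-40\sqrt n}$, there is a list detector with running time polynomial in $n$ and $\log(1/\delta)$ whose failure probability, in the sense of Theorem 2, is at most $\delta^{3n}$.*

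## IV. Optimality at Every SNR

We use a different detector in each of three regimes.

| Regime | Detector |
|---|---|
| $\rho\le\rho_0$ | LAMA |
| $\rho_0<\rho\le c_*M$ | Leave-one-out interference cancellation |
| $\rho>c_*M$ | Maximum likelihood over the lists of Theorem 2 |

**Lemma 5.** *Fix $\rho_0,\epsilon>0$. For large $M$, a polynomial-time detector satisfies $\mathrm{SER}\le(1+\epsilon)\mathrm{SER}_{\rm IO}$ for all $N\le M$ and $\rho\le\rho_0$.*

**Lemma 6.** *There is an absolute constant $c_*>0$ with the following property. For every $\epsilon>0$ there is a $\rho_0$ such that, for large $M=N=n$ and $\rho_0\le\rho\le c_*n$, a polynomial-time detector errs on each bit with probability at most $(1+\epsilon)q(\rho)$.*

**Lemma 7.** *For large $M=N=n$ and all $\rho\ge c_*n$, a detector with running time polynomial in $n$ and $\log\rho$ errs on each bit with probability at most $(1+e^{-cn})q(\rho)$.*

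These lemmas imply Theorem 1. If $\rho>\rho_0$, the receiver adds $M-N$ simulated users to obtain a square system and applies Lemma 6 or 7. Its SER is at most $2(1+\epsilon)q(\rho)$. By (1) and (2), $\mathrm{SER}_{\rm IO}\ge(2-\epsilon)q(\rho)$ when $\rho_0$ and $M$ are large. Lemma 5 covers $\rho\le\rho_0$, and rescaling $\epsilon$ completes the argument.

## V. Overloaded Systems and Practical Considerations

At fixed SNR, the optimality regime of LAMA for QPSK extends to $N/M\approx1.475$ [1]. Uniform optimality meets an obstacle as soon as the ratio exceeds one.

**Proposition 1.** *Fix $\beta>1$. Let $N=\lfloor\beta M\rfloor$, $N_0=M^{-3}$, and $\theta=N_0/(N_0+2N/M)$. Then $\mathrm{SER}_{\rm IO}\le4^NM^{-2M}$. Suppose that a polynomial-time detector achieves $\mathrm{SER}\le M^{-3M/2}$. Then a polynomial-time algorithm, given $M-1$ independent samples from*

$$
\mathcal{CN}\big(0,\ I-(1-\theta)ss^H/|s|^2\big)
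$$

*with $s$ uniform on $\mathcal O^N$, outputs a list containing $s$ with probability tending to one.*

This is the complex version of finding a planted binary vector in a random subspace of linear dimension, with inverse-polynomial noise. For the real version, low-degree methods fail [13], and the known lattice methods require exponentially small noise [14]. Proposition 1 is a reduction; we do not prove that this problem is hard.

Our constants, including $M_0$ and the degree of the polynomial, are large. Theorem 1 settles a question of computational feasibility and does not supply a practical receiver.

## VI. The Detector and Prior Art

Minimizing a norm over pseudo-expectations comes from list-decodable regression [15], [16]. The moment certificates in Lemma 9 follow the methods of [17], [18]. Linearizing constant-modulus equations is the idea of the analytical constant modulus algorithm [19]. The Gaussian smoothing in Lemma 3 is related to the PAC-Bayesian argument in [20]. Lemma 4 uses LLL reduction [21], Babai's algorithm [22], and a counting argument in the style of [23]. Lemma 5 is essentially known, and we include the area argument of [4] to cover the complex model. The inner detector in Lemma 6 is a parallel relative of the one in [8].

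Our contribution is the pair of conditional bounds in Lemmas 2 and 3, and their combination with the singular-value law at its critical exponent.

## VII. Conclusions

For QPSK over large i.i.d. Rayleigh channels with $N\le M$, polynomial-time detection entails asymptotically no loss in error rate, uniformly in the SNR. Higher-order QAM in square systems remains open, since our proof uses both binary coordinates and constant modulus. Finding a uniformly optimal detector of practical complexity is also open.

## Appendix A: Random Matrix Estimates

Let $P_j$ project onto the first $j$ right singular vectors of $H$, and put $P=P_{k_0}$. These vectors are Haar distributed and independent of $\lambda$. We may generate the first $k_0$ of them by applying Gram–Schmidt to an $n\times k_0$ matrix $G$ with i.i.d. $\mathcal{CN}(0,1)$ entries. The event

$$
\sqrt n/2\le\sigma_{\min}(G)\le\|G\|\le2\sqrt n \tag{5}
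$$

has probability at least $1/2$ and is independent of the resulting vectors. Thus, we may impose (5) at the cost of a factor two.

**Lemma 8.** *(a) The joint density of $\xi_1,\dots,\xi_j$ is at most $(Cn/j^2)^{j^2}\prod_{i\le j}\xi_i^{2i-2}$. Hence $\mathbb P(\xi_j\le X)\le(CnX/j^2)^{j^2}$.*

*(b) For $j\le n/2$ and a fixed matrix $B=[b_1,\dots,b_\ell]$ of full column rank,*

$$
\mathbb P\big(\max_a|P_j^\perp b_a|\le t\big)\le2\big[(Ct^2)^\ell/\det(B^HB)\big]^{n-j}.
$$

*Proof.* (a) The ordered eigenvalues have density $e^{-\sum\xi_i}\prod_{i<l}(\xi_l-\xi_i)^2/\prod_{i=0}^{n-1}(i!)^2$. Bound $(\xi_l-\xi_i)^2$ by $\xi_l^2$ whenever $i\le j$, and integrate out the last $n-j$ variables by the Laguerre integral. The remaining constant is

$$
\frac{\prod_{i=0}^{n-j-1}i!\,(i+2j)!}{\prod_{i=0}^{n-1}(i!)^2}\le\frac{(2n)^{j^2}}{\prod_{i=0}^{2j-1}i!}\le(Cn/j^2)^{j^2}.
$$

(b) Realize the range of $P_j^\perp$ as the row space of a standard Gaussian $(n-j)\times n$ matrix $W$. With probability at least $1/2$, independently of this space, $\|W\|\le3\sqrt n$. The event then implies $|Wb_a|\le3\sqrt n\,t$ for all $a$. The density of $WB$ is at most $[\pi^\ell\det(B^HB)]^{-(n-j)}$. Multiply by the volume of the product of balls. ∎

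**Lemma 9.** *Let $g_1,\dots,g_n$ be i.i.d. $\mathcal N(0,I_\kappa)$, with $n^{0.54}\le\kappa\le2n^{0.96}$. With probability $1-O(\log^{-2}n)$, every pseudo-expectation in $u\in\mathbb R^\kappa$ satisfies, with $F=\tilde{\mathbb E}|u|^4$,*

$$
\sum_i\tilde{\mathbb E}\langle g_i,u\rangle^4\lesssim\kappa^2F, \tag{6}
$$

$$
\sum_i\big|\tilde{\mathbb E}\langle g_i,u\rangle^3\big|\lesssim n\sqrt{F\,\|\tilde{\mathbb E}uu^T\|}+(\log n)^C\big(\sqrt n\,\kappa^{3/4}+\kappa^{3/2}\big)F^{3/4}. \tag{7}
$$

*Proof.* Scale so that $F=1$, and let $\tilde O$ hide powers of $\log n$. We use symmetrization, contraction, and decoupling [24]. We also use the matrix Khintchine and Rudelson inequalities [25], which in polynomial dimension read

$$
\mathbb E\Big\|\sum\varepsilon_iA_i\Big\|\lesssim\sqrt{\log n}\,\Big\|\sum A_i^2\Big\|^{1/2},\qquad
\mathbb E\Big\|\sum Y_iY_i^T\Big\|\lesssim\Big\|\sum\mathbb EY_iY_i^T\Big\|+\log n\ \mathbb E\max|Y_i|^2 .
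$$

Here the $A_i$ are symmetric, the $\varepsilon_i$ are random signs, and the $Y_i$ are independent. The first inequality also holds with sub-Gaussian tails.

Let $\Gamma$ be the Gram matrix of $X_i=g_ig_i^T-I$. The left side of (6) is at most $2\|\Gamma\|+2n$. The $X_i$ have covariance $2I$ on symmetric matrices, so $\mathbb E\|\Gamma\|=\tilde O(\kappa^2)$. Fix an index set $J$ and condition on $(X_l)_{l\notin J}$. The rows of $\Gamma_{J,J^c}$ are then independent with covariance $2\Gamma_{J^c,J^c}$. Their largest squared norm has mean $\tilde O(n\kappa^2)$, so $\mathbb E\|\Gamma_{J,J^c}\|=\tilde O(\kappa\sqrt n)$. Averaging over $J$ gives the same bound for the off-diagonal part of $\Gamma$. This is polynomially smaller than $\kappa^2$, and the diagonal is $O(\kappa^2)$ with overwhelming probability. This proves (6), also in expectation.

For (7), the function $f(g)=\tilde{\mathbb E}\langle g,u\rangle^3$ is odd and satisfies $|\nabla f|^2\le9\|\tilde{\mathbb E}uu^T\|\,\tilde{\mathbb E}\langle g,u\rangle^4$. The Gaussian Poincaré inequality gives $\mathbb E|f|\lesssim\|\tilde{\mathbb E}uu^T\|^{1/2}$. By symmetrization and contraction,

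$$
\mathbb E\sup_f\sum_i\big(|f(g_i)|-\mathbb E|f|\big)\le2\,\mathbb E\sup_f\sum_i\varepsilon_if(g_i).
$$

Cauchy–Schwarz bounds the square of the last sum by

$$
\sum_i|g_i|^2\,\tilde{\mathbb E}\langle g_i,u\rangle^4+\Big\|\sum_{i\ne l}\varepsilon_i\varepsilon_l\langle g_i,g_l\rangle\,g_ig_i^T\otimes g_lg_l^T\Big\|.
$$

The supremum of the first term has mean $O(\kappa^3)$. Outside an event of negligible contribution, $|g_i|^2\lesssim\kappa$, $|\langle g_i,g_l\rangle|=\tilde O(\sqrt\kappa)$ for $i\neq l$, and $\|\sum g_ig_i^T\|\lesssim n$. Decouple the signs. Khintchine's inequality bounds each inner sum over $l$ by $\tilde O(\kappa\sqrt n)$, and then the outer sum by $\tilde O(n\kappa^{3/2})$. Markov's inequality gives (7). ∎

## Appendix B: Proof of Lemma 1

We show that a node with $|s-z|\le R$ has a child with $|s-z'|\le R'$. If $|s-z|^2<R^2/2$, take $z'=z$.

Otherwise, evaluation at $s$ is feasible, and its matrix satisfies $\Lambda_s\preceq2(s-z)(s-z)^T$. The constraints (3) hold with slack. Mixing with the uniform distribution shows that the feasible set contains a ball whose radius is polynomial in $\bar\delta/(n+\|H\|)$. The ellipsoid method therefore finds a feasible $\Lambda$ that satisfies the approximate optimality condition

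$$
\langle\Lambda,\Lambda_s\rangle\ge\|\Lambda\|_F^2-R^4/(2r^2).
$$

Since this solution is not spread, $(s-z)^T\Lambda(s-z)\ge R^4/(4r^2)$. Eigenvalues below $R^2/(8r^2)$ contribute at most $R^4/(8r^2)$. As $\operatorname{tr}\Lambda\le4R^2$, there are at most $32r^2$ other eigenvalues, and one of their eigenvectors satisfies $\langle u,s-z\rangle^2\ge R^2/(32r^2)$. A step of length $R/(6r)$ along $\pm u$ reduces the squared distance by at least $R^2/(36r^2)$.

At a leaf, every sign error contributes at least one to $|s-z|^2\le m_0$. ∎

## Appendix C: Proof of Lemma 2

Let $\tilde{\mathbb E}$ be feasible and spread, with $r\ge8$. Put $\mu=\tilde{\mathbb E}x$, $v=x-\mu$, and $\Sigma=\tilde{\mathbb E}vv^T$. Since $|\mu-z|^2\le m/r$, conditions (3) and (4) give

$$
m/8\le\operatorname{tr}\Sigma\le2m,\quad \|\Sigma\|\le m/r,\quad \tilde{\mathbb E}|v|^4\lesssim m^2,\quad
\tilde{\mathbb E}|Hv|^2+\tilde{\mathbb E}|P^\perp v|^2+|P^\perp(s-\mu)|^2\lesssim\delta^2. \tag{8}
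$$

Call an $n\times k_0$ matrix $G'$ *good* if three conditions hold:

- It satisfies (5).
- Its column-space projector has diagonal entries at most $1/5$ and other entries at most $n^{-0.3}$ in modulus.
- For each power of two $j\in[n^{0.54},n^{0.96}]$, its first $j$ columns satisfy (6) and (7), separately for the real and the imaginary parts of the row functionals.

A Gaussian matrix is good with probability at least $1/2$. By Gaussian isoperimetry, for $t\ge1$ and outside an event of probability $e^{-t}$,

$$
G=G'+\Delta,\qquad G'\text{ good},\qquad\|\Delta\|_F^2\lesssim t. \tag{9}
$$

We fix a small $\eta_0=\eta_0(K)$. If $\eta\le\eta_0$, take $t=n\eta^{-1/4}$. Otherwise, take $t$ to be a large constant multiple of $n$. In either case $e^{-t}\le(\eta/e)^{2Kn}$. We work on (5) and (9).

### 1) A third-moment inequality

Suppose $m\ge n^{0.1}$. There are at least $c\log n$ powers of two $j\in[nm^{-0.45},nm^{-0.4}]$. By (4) and (8), the sum of $(j/n)^2\tilde{\mathbb E}|P_j^\perp v|^2$ over them is $O(\delta^2/\bar\delta)$. For one such $j$, the vector $e=P_j^\perp v$ thus satisfies

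$$
(j/n)(\tilde{\mathbb E}|e|^2)^{1/2}\lesssim D\sqrt{\bar\delta/\log n}. \tag{10}
$$

Using only the first $j$ columns, write $P_jv=Gu$. Then $v=a+p+e$, with $a=G'u$ and $p=\Delta u$. By (5) and (8), $\tilde{\mathbb E}|u|^4\lesssim\eta^2$ and $\|\tilde{\mathbb E}uu^T\|\lesssim\eta/r$.

For $B\ge1$, let $\sum'$ run over the real coordinates whose row of $\Delta$ has norm at most $B$. Then

$$
{\sum}'\tilde{\mathbb E}p_i^2\lesssim B^2m/r,\qquad
{\sum}'\tilde{\mathbb E}p_i^4\lesssim B^4\eta m,\qquad
{\sum}'\tilde{\mathbb E}v_i^2p_i^2\le B^2\tilde{\mathbb E}|v|^2|u|^2\lesssim B^2\eta m .
$$

Also $\tilde{\mathbb E}v_i^4\le4\Sigma_{ii}$. Cauchy–Schwarz, applied to $v_i^2p_i$ in both possible ways and to $v_ip_i^2$ and $p_i^3$, gives

$$
{\sum}'\big|\tilde{\mathbb E}[v_i^3-(v_i-p_i)^3]\big|\lesssim B^3m\min\{\eta,1/r\}^{1/2}.
$$

Next, $(v_i-p_i)^3-a_i^3$ is $e_i$ times a quadratic form in $(v_i-p_i,a_i)$. By (6), $\sum\tilde{\mathbb E}a_i^4\lesssim(mj/n)^2$. We will only use values of $B$ with $B^4\eta$ bounded independently of $n$, so that $\sum'\tilde{\mathbb E}(v_i-p_i)^4\le m^{1.1}\le(mj/n)^2$. By (10), these differences contribute $O(mD\sqrt{\bar\delta/\log n})$.

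Finally, (7) gives $\sum|\tilde{\mathbb E}a_i^3|\lesssim m(\sqrt{\eta/r}+n^{-0.005})$. Here we used $\sqrt m\,j^{3/4}/n\lesssim n^{-0.05}$ and $\sqrt m\,(j/n)^{3/2}\le n^{-0.01}$.

On the cube, $\Sigma_{ii}=1-\mu_i^2$ and $\tilde{\mathbb E}v_i^3=-2\mu_i\Sigma_{ii}$. We conclude that

$$
{\sum}'|\mu_i|\Sigma_{ii}\lesssim m\Big(B^3\min\{\eta,1/r\}^{1/2}+n^{-0.005}+D\sqrt{\bar\delta/\log n}\Big). \tag{11}
$$

### 2) The case $\eta>\eta_0$

Fix a small $\alpha>0$. Choose a constant $B$ such that at most $\alpha n$ rows are excluded, and then choose $r$ large. By (11), $\sum_i|\mu_i|(1-\mu_i^2)\lesssim\alpha n$. Thus, $\mu$ is within $\ell_1$ distance $O(\alpha n)$ of some $\nu\in\{0,\pm1\}^{2n}$.

Since $\operatorname{tr}\Sigma\ge m/8$, the vector $\nu$ has at least $c\eta_0n$ zeros when $\alpha\ll\eta_0$. Hence $|s-\nu|^2\ge c\eta_0n$, whereas (8) gives $|P^\perp(s-\nu)|^2\lesssim\alpha n$. By Lemma 8(b), such a $\nu$ exists with probability at most $2\cdot9^n(C\alpha/\eta_0)^{0.9n}$. This is below $(\eta_0/e)^{2Kn}$ for small $\alpha$.

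### 3) The case $\eta\le\eta_0$

Fix a small $\alpha>0$, and take $m_0$ large in terms of $\alpha$ and $D$. We claim that there is a set $S$ of at most $n/10$ complex coordinates such that

$$
\tilde{\mathbb E}|v_{S^c}|^2+\tilde{\mathbb E}|P^\perp v|^2\le\gamma m,\qquad \gamma=C\big(\eta^{0.005}+\alpha\bar\delta^{1/2}\big). \tag{12}
$$

The second term is covered by (8).

If $m\ge n^{0.1}$, take $B=C\eta^{-1/8}$, so that at most $n/20$ rows are excluded. Let $S$ contain those rows and the $O(m)$ coordinates with $|\mu_i|<1/2$. Then (11) and $\eta\ge1/(2n)$ give (12).

If $m<n^{0.1}$, let $P'$ be the projector of $G'$. By (9), $\|P-P'\|_F^2\lesssim t/n\lesssim n^{1/4}$. Let $S$ contain every index involved in an entry of $P-P'$ of modulus above $n^{-0.3}$. Then $|S|\lesssim n^{0.85}$. In real coordinates, each $i\notin S$ has $P_{ii}\le1/4$ and $|P_{il}|\le2n^{-0.3}$ for $l\ne i$.

Let $\chi_i$ indicate $x_i\ne\operatorname{sign}(z_i)$, so that $\chi_i\le(x_i-z_i)^2$. Pairwise marginals are true distributions. Therefore

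$$
\sum_{i,l}|\Sigma_{il}|\le4\sum_{i,l}\big(\tilde{\mathbb E}\chi_i\chi_l+\tilde{\mathbb E}\chi_i\,\tilde{\mathbb E}\chi_l\big)\lesssim m^2 .
$$

Multiply $v_i=(Pv)_i+(P^\perp v)_i$ by $v_i$ and sum outside $S$. For $A=\tilde{\mathbb E}|v_{S^c}|^2$, this gives $A\le A/4+Cn^{-0.3}m^2+C\delta\sqrt A$. Hence $A\lesssim n^{-0.2}m+\delta^2$, and (12) follows.

Let $P_S$ be the coordinate projector. By (8) and (12), the eigenspace of $P^\perp+P_S^\perp$ with eigenvalues at most $16\gamma$ carries at least $m/16$ of the trace of $\Sigma$. Since $\|\Sigma\|\le m/r$, it has complex dimension at least $\ell=\lfloor r/32\rfloor$. Applying $P_S$ yields an $\ell$-dimensional subspace of $\mathbb C^S$ on which $P^\perp$ has norm $O(\sqrt\gamma)$.

Orthonormal $\ell$-frames in $\mathbb C^S$ have a $\sqrt\gamma$-net in operator norm of size at most $(C/\gamma)^{\ell n/10}$. Lemma 8(b) and a union bound over $S$ bound the probability by $2^{n+1}(C\gamma)^{0.8\ell n}$. For small $\eta_0$ and $\alpha$, we have $C\gamma\le(\max\{\eta,\bar\delta\}/e)^{0.002}$. Taking $r$ large completes the proof. ∎

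## Appendix D: Proof of Lemma 3

Fix a regular $\lambda$, so that $k<k_0$. For $j\le k_0$, define

$$
t_j^2=\min\{1,\delta^2/\xi_j\},\qquad \omega_j=\min\{1,1/\xi_j\},\qquad \Omega=\sum_j\omega_j,\qquad b=n+\Omega^2 .
$$

The definition of $k$ gives $\Omega\le k+C\sqrt n/c_0$. Hence $b\le2k^2+Cn/c_0^2$.

Let $g_i^H$ be the rows of $G$. For a Hermitian matrix $X$ and $d\in\mathbb C^{k_0}$, put

$$
f_i(X,d)=g_i^HXg_i+2\operatorname{Re}(\bar s_i\,g_i^Hd).
$$

Call a tuple $(X_a,d_a)_{a=1}^4$ *$c$-nondegenerate* if, for every unit $\vartheta\in\mathbb R^4$, the matrix $\sum_a\vartheta_aX_a$ has Frobenius distance at least $c\eta$ from all matrices of rank at most ten.

### 1) A spread solution yields a witness

Assume (5) and $\mathcal B_R$, and let $T=\operatorname{diag}(t_j)$. We construct a $c_1$-nondegenerate tuple with

$$
\sum_a\big(\|T^{-1}X_aT^{-1}\|_F^2+|T^{-1}d_a|^2\big)\le C,\qquad \sum_{a,i}|f_i(X_a,d_a)|\le n\delta, \tag{13}
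$$

where $c_1$ and $C$ do not depend on $c_0$.

Let $\mathcal W$ be the centered Gaussian linear functional on polynomials of degree at most two with $\mathbb E\,\mathcal W(f)\mathcal W(f')=\tilde{\mathbb E}ff'$. Write $P(x-s)=Gu$, and take four independent copies of $(X,d)=(\mathcal W(uu^H),\mathcal W(u))$.

Let $a_j$ be the coordinates of $(x-s)/\sqrt n$ in the singular basis. Then

$$
\sum_j|a_j|^2/t_j^2\le|x-s|^2/n+|H(x-s)|^2/\delta^2 .
$$

Gram–Schmidt is triangular, so (5) gives $|u_{\ge j}|\le2|a_{\ge j}|$ for every $j$. Since $t_j$ is nonincreasing, summation by parts yields $|T^{-1}u|^2\le4|T^{-1}a|^2$. By (3), $\tilde{\mathbb E}|T^{-1}u|^4\le C$. Markov's inequality gives the first part of (13) with probability at least $0.9$.

With $e=P^\perp(x-s)$, the identity $|x_i|^2=2$ gives

$$
f_i(uu^H,u)=|x_i-e_i|^2-2=|e_i|^2-2\operatorname{Re}(\bar x_ie_i).
$$

By (3) and (4), $\sum_i\mathbb Ef_i(X,d)^2\le C(c_0)\delta^2$. The second part of (13) therefore holds with probability tending to one.

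For nondegeneracy, write $P(x-z)=Gu'$ and $X'=\mathcal W(u'u'^H)$. Since $u-u'$ is a constant vector, every linear combination of the $X_a$ differs from that of the $X'_a$ by a matrix of rank at most two. For large $m_0$, (8) gives $\tilde{\mathbb E}|P(x-z)|^2\ge m/16$. Together with spreadness and (5), this yields

$$
c\eta^2\le\mathbb E\|X'\|_F^2\le C\eta^2,\qquad
\|\mathbb EX'^2\|=\big\|\tilde{\mathbb E}|u'|^2u'u'^H\big\|\lesssim\eta^2/r .
$$

For Hermitian $A$, we have $\tilde{\mathbb E}(u'^HAu')^2\le\tilde{\mathbb E}|u'|^2|Au'|^2\lesssim\|A\|_F^2\eta^2/r$. The entries of the Gram matrix of $X'_1,\dots,X'_4$ thus have variance $O(\eta^4/r)$. By Wick's formula, $\mathbb E\operatorname{tr}X'^4\le3\operatorname{tr}[(\mathbb EX'^2)^2]\lesssim\eta^4/r$.

For large $r$, with probability at least $0.9$, every unit combination of the $X'_a$ therefore has Frobenius norm at least $c\eta$ and operator norm $O(\eta r^{-1/4})$. Removing twelve singular values leaves Frobenius norm at least $c_1\eta$. The witness exists.

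### 2) A witness yields a set of large measure

Use orthonormal real coordinates for the tuples. Assign the scale $\zeta=t_jt_l$ to the coordinates of the matrix entry $(j,l)$, and $\zeta=t_j$ to those of the $j$th vector entry. For a small absolute constant $\alpha$, define two product Gaussian measures:

- $\nu_0$ is centered and has variances $\alpha\zeta^2/b$.
- $\nu_1$ is centered at the witness and has variances $\alpha\min\{\zeta^2,\delta^2\}/b$.

The measure $\nu_0$ does not depend on $G$. Let $\mathcal S(G)$ be the set of $(c_1/2)$-nondegenerate tuples with $\sum_{a,i}|f_i|\le C'n\delta$.

We have $\min\{\zeta^2,\delta^2\}\le\delta^2\omega_j\omega_l$ for matrix coordinates and $\min\{\zeta^2,\delta^2\}\le\delta^2\omega_j$ for vector coordinates. Under $\nu_1$, each matrix perturbation thus has mean squared Frobenius norm at most $\alpha\delta^2\le\alpha\eta^2$. With $A_i=\sum_j\omega_j|g_{ij}|^2$, the mean change of $\sum_i|f_i|$ is at most

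$$
C\delta b^{-1/2}\sum_i\big(A_i+\sqrt{A_i}\big)\lesssim n\delta,
$$

because $\sum_iA_i\le4n\Omega$. Hence $\nu_1(\mathcal S(G))\ge0.8$ for suitable $\alpha$ and $C'$.

The logarithm of $d\nu_1/d\nu_0$ at a sample from $\nu_1$ is at most $\sum\log\max\{1,\zeta/\delta\}+Cb+Z$. Here $Z$ is a centered Gaussian of variance at most $Cb$, by (13).

A Hermitian matrix has $2j-1$ real coordinates whose larger index is $j$. Each has $\max\{1,\zeta/\delta\}\le\pi(\xi_j)^{1/2}$, and this bound equals one for $j>k$. The four matrices thus contribute a factor of at most $\Pi^2$, and the four vectors at most $\delta^{-8k}$. Consequently,

$$
\nu_0(\mathcal S(G))\ge\tfrac12e^{-Cb}\,\Pi^{-2}\delta^{8k}. \tag{14}
$$

### 3) The expected measure is small

Fix a $(c_1/2)$-nondegenerate tuple. The vectors $(f_i(X_a,d_a))_{a\le4}$ are independent over $i$. At frequency $\tau\vartheta$, their characteristic functions have modulus at most $\prod_j(1+\tau^2\sigma_j^2)^{-1/2}$, where the $\sigma_j$ are the singular values of $\sum_a\vartheta_aX_a$. The linear terms can only decrease the modulus.

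Put $A=c_1^2\eta^2/40$. If ten of the $\sigma_j^2$ exceed $A$, the product is at most $(1+\tau^2A)^{-5}$. Otherwise, the same bound follows from $\sum_{j>10}\sigma_j^2\ge10A$ and the concavity of the logarithm. Fourier inversion bounds each density by $C\eta^{-4}$.

The $\ell_1$ ball of radius $C'n\delta$ in $\mathbb R^{4n}$ has volume at most $(C\delta)^{4n}$. Hence $\mathbb E_G\,\nu_0(\mathcal S(G))\le(C\delta/\eta)^{4n}$. Markov's inequality and (14) prove the lemma. ∎

## Appendix E: Proof of Lemma 4

Put $\tau=\sqrt\delta$ and $\kappa=\lceil2\sqrt n\rceil$. By Lemma 8(a), $\lambda_{\kappa+1}\ge\tau$ except with probability $(Cn\delta)^{4n}\le\delta^{3.5n}$.

Equip $\mathbb Z^{2n}$ with the norm $|u|_*^2=|P_\kappa^\perp u|^2+\tau^2|P_\kappa u|^2$. The vector $z=P_\kappa^\perp H^{-1}y$ satisfies $|s-z|_*\le2\sqrt n\,\tau$.

Run LLL on the standard basis. It returns a size-reduced basis $b_i$ whose Gram–Schmidt lengths satisfy $d_{i+1}\ge d_i/\sqrt2$. The largest such length never increases during the algorithm, so $d_i\le1$. Also $\prod_id_i=\tau^{2\kappa}$.

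Let $j$ be the last index with $d_j\le4\sqrt n\,\tau$, or zero if there is none. Babai's nearest-plane algorithm applied to $z$ finds all coefficients of $s$ beyond index $j$. Thus, $s$ lies in a known affine subspace of real dimension $j$. If $j\le13$, we list its at most $2^{13}$ sign vectors by Gaussian elimination.

It remains to bound the probability that $j\ge14$. We have $d_j\le\tau^{0.9}$, and hence $d_i\le\tau^{0.8}$ whenever $0\le j-i\le\ell:=0.2\log_2(1/\tau)$. Since $0.8\ell>2\kappa$, the determinant forces $j\le\ell$. All $i\le j$ therefore satisfy

$$
|b_i|\le\sqrt{2n}\,\tau^{-0.2},\qquad |P_\kappa^\perp b_i|\le\sqrt{2n}\,\tau^{0.8}.
$$

If $j\ge14$, seven of these vectors are independent over $\mathbb C$. Their Gram determinant is a positive integer, and there are at most $(C\tau^{-0.4})^{7n}$ choices for them. By Lemma 8(b), the probability is at most

$$
2(C\tau^{-0.4})^{7n}(Cn\tau^{1.6})^{7(n-\kappa)}\le\tau^{7n}=\delta^{3.5n}.
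$$

The two failure probabilities sum to at most $\delta^{3n}$. ∎

## Appendix F: Proof of Theorem 2

By Lemma 4, we may assume $L:=\log(1/\bar\delta)\le40\sqrt n$. Run Algorithm 1, aborting if $\|H\|>n$. By Lemma 8(a), for small $c_0$, the probability of aborting or of irregular $\lambda$ is at most $n(\bar\delta/e)^{n^{1.08}}+e^{-cn^2}$. This is negligible compared with $e^{-Kn}\bar\delta^{2n}$.

By Lemma 1, it suffices to bound $\mathbb P(\mathcal B_R,\ \lambda\text{ regular})$ for $O(\log n)$ radii. Apply Lemma 2 with a large parameter $K'\ge4$. If $\delta>\eta$, it gives $(\bar\delta/e)^{K'n}$, which suffices.

If $\delta\le\eta$, take the geometric mean of Lemmas 2 and 3. Using $\delta^{-4k}\le e^{2k^2+2L^2}$, we obtain

$$
\mathbb P(\mathcal B_R\mid\lambda)\le e^{-K'n/2+Cn}\,\delta^{2n}\,e^{(C_1+2)k^2}\,\Pi .
$$

On $\{k=j\}$, all of $\xi_1,\dots,\xi_j$ are at most $X_j=\max\{1,c_0^2j^2/n\}$. Moreover,

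$$
\int_0^{X_j}\pi(\xi)^{2i-1}\xi^{2i-2}\,d\xi\le1+2L+X_j^{2i-1}\le nX_j^{2i-1}.
$$

Lemma 8(a) now gives, with $C_3$ independent of $c_0$,

$$
\mathbb E\big[e^{(C_1+2)k^2}\Pi\big]\le1+\sum_{j=1}^n n^j\Big(C_3\max\{n/j^2,c_0^2\}\Big)^{j^2}.
$$

Fix $c_0$ so that $C_3c_0^2\le1/e$. The terms with $j\le\sqrt n/c_0$ are at most $n^je^{C_3n}$, and the others are at most $n^je^{-j^2}$. The sum is thus at most $e^{Cn}$. Since $C$ does not depend on $K'$, taking $K'$ large proves the theorem. ∎

## Appendix G: Proof of Lemma 5

Let $\Psi(\tau)$ and $I(\tau)$ be the minimum mean-square error and the mutual information of the scalar QPSK channel with noise variance $\tau$. With $a=2/\tau$ and a standard real Gaussian $Z$,

$$
\Psi'(\tau)=a^2\,\mathbb E\operatorname{sech}^4(a+\sqrt aZ)=a^2e^{-a/2}\,\mathbb E\operatorname{sech}^3(\sqrt aZ)\le\sqrt{\pi/8}\,a^{3/2}e^{-a/2}<3/4 .
$$

For $\beta\le4/3$, the equation $\tau=N_0+\beta\Psi(\tau)$ thus has a unique solution $\tau(\beta,\rho)$, which is smooth in its arguments.

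We use the state evolution of LAMA [1], [26]; the nonseparable theorem of [27] covers the real representation of the complex model. At a fixed iteration $t$, the empirical law of the pairs (symbol, Gaussian output) converges, with second moments, to that of $(S,S+\sigma_tZ)$. The law of the pairs (noise, residual) converges to that of $(W,W+(\sigma_t^2-N_0)^{1/2}Z)$. Here $Z\sim\mathcal{CN}(0,1)$ is independent of $S$ and $W$, and $\sigma_t^2\to\tau$. Uniform integrability holds because the denoiser is bounded.

Let $\iota_j$ be the mutual information between one symbol and $(y,H)$ when there are $j$ users. It is nonincreasing in $j$, and the chain rule gives $I(s;y\mid H)=\sum_{j\le N}\iota_j$. State evolution and data processing give $\liminf\iota_{\lfloor bM\rfloor}\ge I(\tau(b,\rho))$.

Conversely, $dI(s;y\mid H)/d\rho$ is the minimum mean-square error of $Hs$ [28]. Subtracting $N_0/\tau$ times the LAMA residual from $y$ estimates $Hs$ with limiting error $N_0(1-N_0/\tau)$ per entry. Define

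$$
\Phi(\beta,\rho)=\beta I(\tau)+\log(\rho\tau)+1/(\rho\tau)-1 .
$$

This expression is stationary in $\tau$ at the fixed point. Therefore $\partial_\rho\Phi=N_0(1-N_0/\tau)$ and $\partial_\beta\Phi=I(\tau)$. It vanishes at $\beta=0$ and as $\rho\to0$. Hence

$$
\limsup\frac1M\sum_{j\le\beta M}\iota_j\le\Phi(\beta,\rho)=\int_0^\beta I(\tau(b,\rho))\,db .
$$

Take $\beta=4/3$. Monotonicity and continuity force $\iota_{\lfloor bM\rfloor}\to I(\tau(b,\rho))$ for every $b\in(0,1]$. The expected Kullback–Leibler divergence from the true marginal posterior to that of LAMA is the excess logarithmic loss. It thus tends to zero as $M\to\infty$ and then $t\to\infty$. By Pinsker's inequality, both detectors have the limiting SER $p(b,\rho)$ of the scalar channel.

The function $p$ is positive and continuous on $[0,1]\times[0,\rho_0]$, with $p(b,0)=3/4$. Choose a fine finite grid. The detector adds simulated users and noise to reach a neighboring grid point and runs LAMA there, or guesses if that point has $\rho=0$. The IO error rate is at least that at the neighboring point with fewer users and less noise; at $b=0$, use the single-user bound. Uniform continuity completes the proof. ∎

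## Appendix H: Proof of Lemma 6

We first describe an inner detector. For a small absolute constant $a>0$, with probability $1-e^{-cn}$, all principal submatrices of $H^HH-I$ of size $2an$ have norm at most $1/8$, and $|w|^2\le2nN_0$.

Start from the signs of $(H^HH+\alpha I)^{-1}H^Hy$. By rotation invariance, the squared norm of $s$ on the lowest $an/8$ singular directions is at most $an/3$ with probability $1-e^{-cn}$. By Lemma 8(a), the squared bias on the other directions is $O(\alpha^2n/a^4)$. The noise term has squared norm at most $|w|^2/(4\alpha)$. For small $\alpha$ and large $\rho_0$, there are thus at most $an$ sign errors.

Now repeat $x\leftarrow\operatorname{sign}(x+H^H(y-Hx))$ for $O(\log n)$ rounds. Let $J$ count the real coordinates of $H^Hw$ of magnitude at least $1/2$. Given $w$ with $|w|^2\le2nN_0$, it is dominated by a binomial variable with parameters $2n$ and $2e^{-\rho/8}$. In particular, $J\le an/2$ with probability $1-e^{-cn}$.

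If $x$ has $j\le an$ errors, the submatrix bound shows that at most $j/4$ coordinates of $(I-H^HH)(x-s)$ have magnitude at least $1/2$. The next iterate has at most $J+j/4$ errors. The final estimate $\hat s$ therefore satisfies $|\hat s-s|^2\le8J$.

To detect user $\ell$, project $y$ orthogonally to its column $h$. Apply the inner detector to the resulting $(n-1)\times(n-1)$ system, and let $d=|\hat s_{-\ell}-s_{-\ell}|^2$. Decide by the signs of

$$
h^H(y-H_{-\ell}\hat s_{-\ell})/|h| .
$$

Given $h$, $s$, and the projected system, this is $|h|s_\ell$ plus complex Gaussian noise of variance $N_0+d/n$. Moreover, $d$ is independent of $|h|$.

The function $tQ(t)e^{t^2/2}$ is increasing. For $|h|^2\le2$ and $\rho\ge1$, the conditional bit error probability is therefore at most $Q(\sqrt{2\rho}|h|)e^{3\rho^2d/n}$. For $\rho\le c_*n$ and small $c_*$, the binomial moment generating function bounds the average error by

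$$
q(\rho)\exp\big(C\rho^2e^{-\rho/16}\big)+e^{-cn}.
$$

By (1), $e^{-cn}=o(q(\rho))$ if $c_*$ is small enough. Taking $\rho_0$ large proves the lemma. ∎

## Appendix I: Proof of Lemma 7

Put $x=\rho/n\ge c_*$, and fix $D$ with $D^2\ge2+4/c_*$. Run the algorithm of Theorem 2 for $\delta=D,D/2,\dots$, down to the first value below $x^{-1/2}$. Output the most likely vector in the union of the lists.

A Chernoff bound gives $\mathbb P(|w|>D)\le2^ne^{-D^2\rho/2}\le e^{-n}(1+x)^{-n}$. If $|w|\le D$, some $\delta$ in the grid satisfies $|w|\le\delta\le2\max\{|w|,x^{-1/2}\}$. Since $\mathbb E|w|^{2n}\le(2/x)^n$, Theorem 2 bounds the remaining probability of missing $s$ by $e^{-Kn}C^n(1+x)^{-n}$. By (1), for large $K$, the total probability of missing $s$ is at most $e^{-cn}q(\rho)$.

A vector that differs from $s$ in $j$ bits is at least as likely as $s$ with probability $q(j\rho)$. By (1), the remaining error probability of a given bit is at most

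$$
q(\rho)\Big[1+\sum_{j\ge2}\binom{2n-1}{j-1}\big(1+c'(j-1)\big)^{-n}\Big],\qquad c'=\frac{c_*}{1+c_*}.
$$

The terms with $j\le\sqrt n$ sum to at most $e^{o(n)}(1+c')^{-n}$. The others sum to at most $4^n(c'\sqrt n)^{-n}$. ∎

## Appendix J: Proof of Proposition 1

The union bound for maximum-likelihood detection gives $\mathrm{SER}_{\rm IO}\le4^Nq(\rho)\le4^NM^{-2M}$.

The vector $y$ is $\mathcal{CN}(0,(N_0+2N/M)I)$ and independent of $s$, so $\mathbb P(|y|\le1)\ge(c/M)^M$. Conditioned on this event, the assumed detector has block error probability at most $NM^{-3M/2}(M/c)^M=o(1)$.

Given $(s,y)$, rotate the receive space so that $y=|y|e_1$. By Gaussian conditioning, the conjugate-transposed rows $2,\dots,M$ of $\sqrt MH$ are independent samples from the distribution in the proposition. The first row is independent of them, with the same covariance and a mean of norm $O(1)$ along $s$. Its density is thus at most $C/\theta=O(M^3)$ times the standard Gaussian density.

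Given the samples, draw $y$ conditioned on $|y|\le1$, draw a standard Gaussian first row, undo the scaling and rotation, and run the detector. For all but an $o(1)$ fraction of instances, the detector would succeed with probability at least $1/2$ under the correct law of the first row. The simulation therefore returns $s$ with probability at least $cM^{-3}$, where $c$ may depend on $\beta$. Repeating it $M^4$ times gives the list. ∎
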